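\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{An Elementary Proof of Performance Guarantees for Quantum Neural Estimation, with a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantum neural estimator (QNE) of the measured relative entropy maximizes an empirical objective over a neural class and a finite set $\Theta$ of quantum circuits. The main theorem of Sreekumar, Goldfeld, and Wilde bounds the mean and the tail of its error by quantities that do not involve $|\Theta|$. A one-qubit example shows that this statement is false for large $\Theta$. We prove that it holds, under the original hypotheses and with the original constants, once the entropy integral $\kappa$ of the neural class is replaced by $\kappa+\sqrt{\log|\Theta|}$. This dependence on $|\Theta|$ has the optimal order, and the uncorrected inequalities follow whenever $\log(22|\Theta|)\leq144\kappa^2$. The core argument takes about a page and consists of a Lipschitz estimate, Hoeffding's inequality, and one union bound. It quotes no theorem from empirical process theory. We also show that an adaptive allocation of copies recovers the originally claimed copy complexity.
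\end{abstract}

\tableofcontents

\section{Introduction}

The measured relative entropy $\sD=\sD_{\mathsf M}(\rho\Vert\sigma)$ is the largest classical relative entropy that a measurement can extract from two quantum states \cite{Donald,Piani}. It is also the supremum of a trace functional over Hermitian operators \cite{BFT}. Goldfeld, Patel, Sreekumar, and Wilde \cite{GPSW} turned this formula into an estimator $\hat\sD$, in which a neural net supplies the eigenvalues of the operator and a parametrized quantum circuit (PQC) supplies its eigenvectors.

Sreekumar, Goldfeld, and Wilde \cite{SGW} gave the first error analysis of this estimator. Their Theorem~1 concerns states with $\sigma/b\leq\rho\leq b\sigma$, and asserts that for all $z\geq0$,
\begin{align}
\EE\abs{\sD-\hat\sD}&\leq \xi+48(b+1)(\log b)\,\kappa\, n^{-1/2},\label{eq:pubrisk}\\
\PP\Big(\abs{\sD-\hat\sD}\geq \xi+128(b+1)(\log b)\big(\kappa\,n^{-1/2}+z\big)\Big)&\leq 2e^{-nz^2}.\label{eq:pubtail}
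\end{align}
Here $n$ is the number of copies of each state spent on each circuit, $\xi$ is an approximation error, and $\kappa$ is the entropy integral of the neural class.

Our aim is a simpler proof of this theorem. We do not prove it verbatim for all circuit families, because in that generality it is false. Each circuit is evaluated on fresh copies, and the largest of many noisy evaluations is biased upward. We therefore prove the theorem with the missing term included, and show that this term is needed.

\subsection{Summary of Contributions}

Let $K=|\Theta|$ be the number of circuits.
\begin{enumerate}[(i)]
\item One elementary argument gives both a risk bound and a sub-Gaussian tail bound (Theorem~\ref{thm:main}). Table~\ref{tab:compare} compares it with the argument of \cite{SGW}. The constants $48$ and $128$ in front of $\kappa$ both become $12$.
\item We deduce \eqref{eq:pubrisk} and \eqref{eq:pubtail} with $\kappa+\sqrt{\log K}$ in place of $\kappa$. We obtain them unchanged when $K=1$ or $\log(22K)\leq144\kappa^2$ (Corollary~\ref{cor:published}).
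\item We give a counterexample to \eqref{eq:pubrisk} and \eqref{eq:pubtail}, and show that $\sqrt{\log K}$ is the correct order of the missing term (Proposition~\ref{prop:counter}).
\item We remove that term for a variant of the QNE that selects its circuit by a tournament (Proposition~\ref{prop:tournament}).
\end{enumerate}

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|p{5.8cm}|p{5cm}|}
\hline
Step & Argument in \cite{SGW} & Present argument\\
\hline
Approximation & Two auxiliary lemmas, with perturbation bounds for $H$ and $e^H$ & One $\ell_1$ bound on the outcome distributions\\
\hline
Tail bound & Separable sub-Gaussian processes and a quoted chaining tail theorem & Hoeffding's inequality and one union bound, written out in full\\
\hline
Risk bound & A separate analysis by symmetrization and a quoted entropy inequality & Integration of the tail bound\\
\hline
\end{tabular}
\caption{Ingredients of the two arguments.}
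\label{tab:compare}
\end{table}

\subsection{Literature Review and Related Work}

The closest work is \cite{SGW}. From it we take the setting and the division of the error into approximation and statistical parts. The same division underlies the classical analyses \cite{SG,SK}. We know of no other proof of \cite[Theorem~1]{SGW} and of no earlier correction to it.

The techniques used here are not new. Summing increments along successively finer coverings is the chaining method of Kolmogorov and Dudley \cite{Dudley}, and its combination with a union bound is textbook material \cite[Chapter~5]{vH}. The simplification comes from running it once, directly on the bounded measurement outcomes, with the circuit index included in the same union bound.

The bias behind our counterexample is known as the optimizer's curse \cite{SW}, and has been observed in variational quantum algorithms \cite{Bonet,Novak}. The tournament in Section~\ref{sec:copy} and its analysis are adapted from Falahatgar, Orlitsky, Pichapati, and Suresh \cite{FOPS}. Even-Dar, Mannor, and Mansour \cite{EMM} had earlier removed such a logarithm by adaptive sampling.

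\subsection*{Paper Organization}

Section~\ref{sec:prelim} fixes the setting. Sections~\ref{sec:results} and~\ref{sec:copy} state the results, which are proved in Section~\ref{sec:proofs}. The whole proof of Theorem~\ref{thm:main} is in Section~\ref{sec:mainproof}. Section~\ref{sec:conclusion} has closing remarks, and Appendix~\ref{app:single} treats a boundary case of Corollary~\ref{cor:published}.

\section{Preliminaries}\label{sec:prelim}

\subsection*{Notation}

Logarithms are natural. Fix a dimension $d$ and a number $b>1$, and put
\[
L\coloneqq\log b,\qquad \cB\coloneqq[-L,L]^d .
\]
(For $b=1$ the estimation error is identically zero.) Elements of $\cB$ are regarded as functions on $\{1,\dots,d\}$. We write $\norm{\cdot}$ for the sup-norm of a function and the operator norm of a matrix, and $\norm{\cdot}_1$ for the $\ell_1$ norm and the trace norm.

\subsection{Measured Relative Entropy}

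Let $\cS_d(b)$ be the set of pairs of positive definite $d\times d$ density matrices with $\sigma/b\leq\rho\leq b\sigma$. Equivalently, their Thompson distance is at most $L$. For positive definite states, Berta, Fawzi, and Tomamichel \cite[Lemma~1 and Theorem~2]{BFT} showed that
\begin{equation}\label{eq:variational}
\sD=\max_{H=H^\dagger}\ \Tr[H\rho]-\Tr[e^H\sigma]+1 .
\end{equation}
For our purposes this formula may be taken as the definition of $\sD$. For each pair, fix a diagonalization $H^\star=U^\star\diag(\lambda^\star)U^{\star\dagger}$ of the maximizer.

\subsection{Quantum Neural Estimator}

For a unitary $U$ and $f\in\cB$, define
\[
p_U(i)\coloneqq\langle i|U^\dagger\rho U|i\rangle,\qquad
q_U(j)\coloneqq\langle j|U^\dagger\sigma U|j\rangle,\qquad
g_f(i,j)\coloneqq f(i)-e^{f(j)}+1 .
\]
A neural net enters the estimator only through its $d$ output values, which are assumed in \cite{SGW} to lie in $[-L,L]$. We thus treat the neural class as an arbitrary nonempty set $\cF\subseteq\cB$, closed without loss of generality. A PQC is a finite family $(U_\theta)_{\theta\in\Theta}$ of unitaries, and $K\coloneqq|\Theta|$.

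For each $\theta$, measuring $n$ copies of each state gives independent outcomes $i_\ell(\theta)\sim p_{U_\theta}$ and $j_\ell(\theta)\sim q_{U_\theta}$, $1\leq\ell\leq n$. The QNE is
\[
\hat\sD\coloneqq\max_{\theta\in\Theta}\max_{f\in\cF}\hat J_\theta(f),\qquad
\hat J_\theta(f)\coloneqq\frac1n\sum_{\ell=1}^n g_f\big(i_\ell(\theta),j_\ell(\theta)\big).
\]
Different circuits use different copies, so their samples are independent, as in \cite[Remark~1 and Section~5.1]{SGW}. Theorem~\ref{thm:main} and Corollary~\ref{cor:published} do not use independence between circuits.

\subsection{Relevant Concepts from Probability Theory}

The only concentration result we use is Hoeffding's inequality \cite{Hoeffding}. If $X_1,\dots,X_n$ are i.i.d.\ and $\abs{X_\ell}\leq c$, then
\begin{equation}\label{eq:hoeffding}
\PP\bigg(\Big|\frac1n\sum_{\ell=1}^nX_\ell-\EE X_1\Big|>c\sqrt{2t/n}\bigg)\leq2e^{-t},\qquad t\geq0.
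\end{equation}
A \emph{$t$-covering} of $\cF$ is a subset of $\cF$ that has a point within distance $t$ of each $f\in\cF$. Let $N(t)$ be the least size of a $t$-covering.

\subsection{Assumptions on the Neural Class and the Circuit}\label{sec:assump}

Fix $\cS\subseteq\cS_d(b)$. The hypotheses of \cite[Theorem~1]{SGW} involve three parameters.
\begin{enumerate}[(a)]
\item \emph{Complexity.} The finite number $\kappa$ satisfies
\begin{equation}\label{eq:kappa}
\int_0^1\sqrt{\log N(2Ls)}\,ds=\frac1{2L}\int_0^{2L}\sqrt{\log N(t)}\,dt\leq\kappa .
\end{equation}
\item \emph{Circuit accuracy.} For each pair in $\cS$, some $\theta\in\Theta$ has $\norm{U_\theta-U^\star}\leq\delta$.
\item \emph{Network accuracy.} With $\pi$ ranging over the permutations of $\{1,\dots,d\}$,
\begin{equation}\label{eq:epsilon}
\varepsilon\coloneqq\sup_{(\rho,\sigma)\in\cS}\max_\pi\min_{f\in\cF}\norm{f-\lambda^\star\circ\pi}.
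\end{equation}
\end{enumerate}
The approximation error is
\[
\xi\coloneqq(b+1)\varepsilon+2\delta(b+L).
\]
In \cite[Eq.~(18)]{SGW} the minimum over $f$ is printed outermost, although the applications there use the order in \eqref{eq:epsilon}. The printed quantity is at least as large, so our upper bounds hold for both definitions.

The shallow class of \cite[Corollary~2]{SGW} is $\cF=\cB$. It has $\varepsilon=0$ and $N(2Ls)\leq\lceil1/(2s)\rceil^d\leq s^{-d}$ for $0<s\leq1$. Since $\int_0^1\sqrt{\log(1/s)}\,ds<1$, one may take $\kappa=\sqrt d$.

\section{Performance Guarantees for Quantum Neural Estimation}\label{sec:results}

\begin{theorem}[Risk and tail bounds]\label{thm:main}
Under the assumptions of Section~\ref{sec:assump}, for every $(\rho,\sigma)\in\cS$, $n\geq1$, and $z\geq0$,
\begin{gather}
\EE\abs{\sD-\hat\sD}\leq\xi+3(b+1)L\,\frac{4\kappa+\sqrt{\log(22K)}}{\sqrt n},\label{eq:risk}\\
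\PP\bigg(\abs{\sD-\hat\sD}>\xi+3(b+1)L\Big(\frac{4\kappa+\sqrt{\log(4K)}}{\sqrt n}+z\Big)\bigg)\leq2e^{-nz^2}.\label{eq:tail}
\end{gather}
\end{theorem}

The proof is in Section~\ref{sec:mainproof}. The next corollary, proved in Section~\ref{sec:corproof}, puts the result in the form used in \cite{SGW}.

\begin{cor}[The published inequalities]\label{cor:published}
Under the same assumptions, the following hold for every $(\rho,\sigma)\in\cS$.
\begin{enumerate}[(i)]
\item Inequality \eqref{eq:pubrisk} is valid if $\log(22K)\leq144\kappa^2$ or $K=1$.
\item Inequality \eqref{eq:pubtail} is valid if $\log K\leq1000(1+\kappa)^2$.
\item For every $K$, both are valid with $\kappa$ replaced by $\kappa+\sqrt{\log K}$.
\end{enumerate}
\end{cor}

Part (iii) is the corrected form of \cite[Theorem~1]{SGW}. The correction can be neither omitted nor reduced in order.

\begin{prop}[Necessity of the circuit term]\label{prop:counter}
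Let $d=2$, $\cF=\cB$, and $\kappa=\sqrt2$.
\begin{enumerate}[(i)]
\item Let $b=e$ and $\cS=\cS_2(e^{1/10})$. There is an $n$ such that, for all sufficiently small $\delta>0$ and every PQC of accuracy $\delta$ for $\cS$, both \eqref{eq:pubrisk} and \eqref{eq:pubtail} fail at $\rho=\sigma=I/2$. This holds for either definition of $\varepsilon$.
\item For each $b>1$ there is $c_b>0$ with the following property. For every $K$, there are a class $\cS=\{(\rho,\sigma)\}\subseteq\cS_2(b)$ and a PQC of size $K$ with $\xi=0$ and
\[
\liminf_{n\to\infty}\sqrt n\;\EE\abs{\sD-\hat\sD}\geq c_b\sqrt{\log K}.
\]
\end{enumerate}
\end{prop}

See Section~\ref{sec:counterproof} for the proof. Part (i) covers PQCs of minimal size, so the failure is not caused by redundant circuits.

\begin{remark}[The gap in the published proof]
Let $Z_\theta(f)=\hat J_\theta(f)-\EE\hat J_\theta(f)$. In \cite[Section~5.1]{SGW}, this process and its symmetrized versions are treated as sub-Gaussian for a pseudometric on $\cF\times\Theta$ that ignores $\theta$. Points at distance zero would then carry equal values, so that $Z_\theta(f)=Z_{\theta'}(f)$ almost surely. Independent nondegenerate samples do not have this property. If it is granted as a hypothesis, a single circuit controls the statistical error, and our proofs give \eqref{eq:pubrisk} and \eqref{eq:pubtail} exactly as for $K=1$.
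\end{remark}

\section{Copy Complexity}\label{sec:copy}

Take the shallow class, a target error $\eta\in(0,1)$, and a PQC of accuracy $\delta=\eta/(4b+4L)$. By Theorem~\ref{thm:main}, the QNE reaches error $\eta$ at any fixed confidence with $O_b\big(K(d+\log K)/\eta^2\big)$ copies in total. The bound $O_b(Kd/\eta^2)$ claimed in \cite[Proposition~8]{SGW} can be recovered by spending the copies adaptively.

Run rounds $k=0,\dots,R$, where $R=\lceil\log_2K\rceil$, starting with all $K$ circuits. In round $k$, pair up the surviving circuits, leaving at most one unpaired. Give each survivor the score $\max_{f\in\cF}\hat J_\theta(f)$, computed from $n_k=\lceil n(3/2)^k\rceil$ fresh copies of each state. Discard the lower scorer of each pair, breaking ties arbitrarily. One circuit reaches round $R$, and its score in that round is the output $\tilde\sD$.

\begin{prop}[Tournament QNE]\label{prop:tournament}
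The tournament uses at most $16nK$ copies of each state. There is an absolute constant $C$ such that, under the assumptions of Section~\ref{sec:assump}, for all $(\rho,\sigma)\in\cS$ and $z\geq0$,
\[
\PP\Big(\abs{\sD-\tilde\sD}>\xi+C(b+1)L\big((\kappa+1)n^{-1/2}+z\big)\Big)\leq2e^{-nz^2}.
\]
\end{prop}

The proof is in Section~\ref{sec:tournamentproof}. For $\kappa=\sqrt d$ it suffices to take $n=O_b(d/\eta^2)$, which gives $O_b(Kd/\eta^2)$ copies.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

Fix $(\rho,\sigma)\in\cS$. For a unitary $U$ and $f\in\mathbb R^d$, let
\[
J(U,f)\coloneqq\sum_ip_U(i)f(i)-\sum_jq_U(j)e^{f(j)}+1,\qquad
Z_\theta(f)\coloneqq\hat J_\theta(f)-J(U_\theta,f).
\]
Thus $J(U,f)$ is the mean of $g_f$ under $p_U\otimes q_U$. Since $e^x$ is $b$-Lipschitz on $[-L,L]$,
\begin{equation}\label{eq:lip}
\norm{g_f-g_h}\leq(b+1)\norm{f-h},\qquad f,h\in\cB .
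\end{equation}

\paragraph{Approximation error.}
The number $J(U,f)$ is the objective in \eqref{eq:variational} at $H=U\diag(f)U^\dagger$. Hence $J\leq\sD$, with equality at $(U^\star,\lambda^\star)$. Differentiating in $f(i)$ at this maximum gives $e^{\lambda^\star(i)}=p_{U^\star}(i)/q_{U^\star}(i)\in[1/b,b]$, so $\lambda^\star\in\cB$. For unitaries $U$ and $V$,
\[
\norm{p_U-p_V}_1\leq\norm{U^\dagger\rho U-V^\dagger\rho V}_1\leq2\norm{U-V},
\]
and the same holds for $q$. So, for $f\in\cB$, moving $U$ by at most $\delta$ changes $J(U,f)$ by at most $2\delta(L+b)$. By \eqref{eq:lip}, moving $f$ within $\cB$ by at most $\varepsilon$ changes it by at most $(b+1)\varepsilon$. Therefore
\begin{equation}\label{eq:approx}
\sD-\xi\leq\max_{\theta\in\Theta,\,f\in\cF}J(U_\theta,f)\leq\sD,
\qquad\text{and so}\qquad
\abs{\sD-\hat\sD}\leq\xi+\max_{\theta\in\Theta,\,f\in\cF}\abs{Z_\theta(f)} .
\end{equation}

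\paragraph{Statistical error.}
We need the next lemma with $f_0=0$ and $r=L$. The general case has the same proof and is used in Appendix~\ref{app:single}.

\begin{lemma}[Uniform deviation]\label{lem:union}
Let $f_0\in\cB$ and $r\leq2L$ satisfy $\norm{f-f_0}\leq r$ for all $f\in\cF$. For any family $\Theta$ of $K$ circuits, put
\[
W\coloneqq\max_{\theta\in\Theta,\,f\in\cF}\abs{Z_\theta(f)-Z_\theta(f_0)},\qquad
w(u)\coloneqq\frac{3(b+1)}{\sqrt n}\Big(4L\kappa+r\sqrt{\log(4K)+u}\Big).
\]
Then $\PP(W>w(u))\leq2e^{-u}$ for all $u\geq0$, and $\EE W\leq w(1+\log2)$.
\end{lemma}

\begin{proof}
Assume $r>0$, since otherwise $W=0$. Let $r_k=2^{-k}r$ and $\cF_0=\{f_0\}$. For $k\geq1$, let $\cF_k$ be an $r_k$-covering of $\cF$ of size $N(r_k)$, and give each $h\in\cF_k$ a parent $h'\in\cF_{k-1}$ with $\norm{h-h'}\leq r_{k-1}$. Set $t_k=\log\big(2^kKN(r_k)\big)+u$. By \eqref{eq:hoeffding} and \eqref{eq:lip}, each inequality
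\[
\abs{Z_\theta(h)-Z_\theta(h')}\leq(b+1)\,r_{k-1}\sqrt{2t_k/n}\qquad(k\geq1,\ h\in\cF_k,\ \theta\in\Theta)
\]
fails with probability at most $2e^{-t_k}$. All of them therefore hold outside an event of probability at most $\sum_{k\geq1}KN(r_k)\,2e^{-t_k}=2e^{-u}$.

Suppose they all hold, and add them along the line of parents from any $h\in\cF_k$ to $f_0$. The coverings together are dense in $\cF$ and $Z_\theta$ is continuous, so
\[
W\leq(b+1)\sqrt{\frac2n}\,\bigg(\sum_{k\geq1}r_{k-1}\sqrt{\log N(r_k)}+2r\sum_{k\geq1}2^{-k}\sqrt{\log(2^kK)+u}\bigg).
\]
As $r_{k-1}=4(r_k-r_{k+1})$ and $N$ is nonincreasing, the first sum is at most $4\int_0^{r/2}\sqrt{\log N(t)}\,dt\leq8L\kappa$. By Jensen's inequality and $\sum_{k\geq1} k2^{-k}=2$, the second sum is at most $\sqrt{\log(4K)+u}$. Since $2\sqrt2<3$, we obtain $W\leq w(u)$.

This tail bound says that $W$ is stochastically dominated by $w(T+\log2)$, where $T$ is exponential with mean one. Concavity of $w$ then gives $\EE W\leq w(1+\log2)$.
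\end{proof}

Take $f_0=0$ and $r=L$. Since $g_0=0$, we have $Z_\theta(0)=0$, and \eqref{eq:approx} reads $\abs{\sD-\hat\sD}\leq\xi+W$. The bound on $\EE W$ and $8e<22$ give \eqref{eq:risk}. The choice $u=nz^2$ and $\sqrt{x+y}\leq\sqrt x+\sqrt y$ give \eqref{eq:tail}. \qed

\subsection{Proof of Corollary~\ref{cor:published}}\label{sec:corproof}

(i) If $\sqrt{\log(22K)}\leq12\kappa$, then \eqref{eq:risk} implies \eqref{eq:pubrisk}. For $K=1$ this leaves only nearly trivial classes, with $\kappa<0.15$, and Appendix~\ref{app:single} covers those.

(ii) Put $s=z\sqrt n$. There is nothing to prove unless $2e^{-s^2}<1$, which forces $s>0.8$. The hypothesis gives $\sqrt{\log(4K)}\leq32(1+\kappa)$, so
\[
3\big(4\kappa+\sqrt{\log(4K)}+s\big)\leq108\kappa+96+3s<128(\kappa+s).
\]
Thus \eqref{eq:tail} implies \eqref{eq:pubtail}.

(iii) The number $\kappa+\sqrt{\log K}$ also satisfies \eqref{eq:kappa}. It meets the condition in (ii). It meets the condition in (i) because $\log(22K)\leq6\log K$ for $K\geq2$. \qed

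\subsection{Proof of Proposition~\ref{prop:counter}}\label{sec:counterproof}

When $\sigma=I/2$, the objective in \eqref{eq:variational} has gradient $\rho-e^H/2$, so $H^\star=\log(2\rho)$.

(i) Every pair in $\cS$ has $\norm{\lambda^\star}\leq1/10$. Taking $f=0$ shows that $\varepsilon\leq1/10$ under either definition, so $(b+1)\varepsilon<0.4$. Let $z=10^{-3}$, so that $128(b+1)Lz<0.5$. Fix $n$ with $128(b+1)L\kappa n^{-1/2}<0.05$ and $2e^{-nz^2}<1/2$. Once $2\delta(b+L)<0.05$, the right-hand sides of \eqref{eq:pubrisk} and \eqref{eq:pubtail} are below $1/2$, and the threshold in \eqref{eq:pubtail} is below $1$. At $\rho=\sigma=I/2$ we have $\sD=0$. It therefore suffices to show that $\PP(\hat\sD\geq1)\to1$ at this pair as $\delta\to0$, uniformly over PQCs of accuracy $\delta$.

For each unit vector $v\in\mathbb C^2$, the pair $\big(\tfrac{12}{25}I+\tfrac1{25}|v\rangle\langle v|,\,I/2\big)$ lies in $\cS$, and $v$ spans an eigenspace of its $H^\star$. Hence every rank-one projector is within $2\delta$ of one of the $2K$ projectors $U_\theta|i\rangle\langle i|U_\theta^\dagger$. There are infinitely many rank-one projectors, so the least possible $K$ tends to infinity as $\delta\to0$.

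At $\rho=\sigma=I/2$, all outcomes are independent and uniform on $\{1,2\}$. With probability $4^{-n}$, a given circuit sees $i_\ell(\theta)=1$ and $j_\ell(\theta)=2$ for all $\ell$. In that case $f=(1,0)\in\cF$ has $\hat J_\theta(f)=1$. Consequently,
\[
\PP(\hat\sD\geq1)\geq1-(1-4^{-n})^K\longrightarrow1\qquad(\delta\to0).
\]

(ii) Let $\sigma=I/2$, and fix a diagonal $\rho\neq\sigma$ with $(\rho,\sigma)\in\cS_2(b)$. Take $U^\star=I$, and let the PQC consist of $K$ diagonal unitaries, one of which is $I$. Then $\delta=\varepsilon=0$ and $J(U_\theta,\lambda^\star)=\sD$ for every $\theta$, so
\[
\abs{\sD-\hat\sD}\geq\big(\max_\theta Z_\theta(\lambda^\star)\big)_+ .
\]
By the central limit theorem, the $K$ variables $\sqrt nZ_\theta(\lambda^\star)$ converge jointly in law to independent centered Gaussians. Their common variance does not depend on $K$, and it is positive because $\lambda^\star$ is not constant. The expected maximum of $K$ independent standard Gaussians is at least $c\sqrt{\log K}$ for an absolute $c>0$ (see, e.g., \cite{vH}). Fatou's lemma for convergence in law completes the proof. \qed

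\subsection{Proof of Proposition~\ref{prop:tournament}}\label{sec:tournamentproof}

Round $k\leq R$ has $\lceil2^{-k}K\rceil\leq2^{1-k}K$ survivors, and $n_k\leq2n(3/2)^k$. The number of copies of each state is thus at most $4nK\sum_{k\geq0}(3/4)^k=16nK$.

Call $\max_{f\in\cF}J(U_\theta,f)$ the \emph{value} of $\theta$, and let $M_k$ be the largest value among the circuits entering round $k$. By \eqref{eq:approx}, $\sD-\xi\leq M_0\leq\sD$. Condition on the earlier rounds and on the pairing. Apply Lemma~\ref{lem:union}, with $f_0=0$, $r=L$, and $u=nz^2+(k+1)\log2$, to one circuit of value $M_k$ and its opponent, if it has one. Except with probability $2^{-k}e^{-nz^2}$, their scores differ from their values by at most
\[
w_k\coloneqq3(b+1)L\,(2/3)^{k/2}\Big(\frac{4\kappa+\sqrt{k+4}}{\sqrt n}+z\Big).
\]
The failure probabilities sum to at most $2e^{-nz^2}$. If no round fails, then $M_k-2w_k\leq M_{k+1}\leq M_k$ for $k<R$, and $\abs{\tilde\sD-M_R}\leq w_R$. Hence $\abs{\sD-\tilde\sD}\leq\xi+2\sum_{k\geq0}w_k$, and summing the series proves the claim. \qed

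\section{Concluding Remarks}\label{sec:conclusion}

Both guarantees for the QNE of the measured relative entropy follow from one union bound over circuits, scales, and covering points. Counting the circuits costs $\sqrt{(\log K)/n}$. This cost is unavoidable for the estimator as defined, and adaptive sampling removes it.

We have not treated the R\'enyi analogue \cite[Theorem~5]{SGW}. Its published proof uses the same $\theta$-independent pseudometric, so its dependence on $K$ should also be revisited.

\appendix

\section{The Risk Bound for a Single Circuit}\label{app:single}

We prove \eqref{eq:pubrisk} for $\Theta=\{\theta\}$ and any $\kappa$, however small. Let $r$ be the diameter of $\cF$. Since $N(t)\geq2$ for $t<r/2$, inequality \eqref{eq:kappa} gives $r\sqrt{\log2}\leq4L\kappa$, and hence $r\sqrt{\log22}\leq12L\kappa$. For any $f_0\in\cB$ within distance $r$ of every member of $\cF$, Lemma~\ref{lem:union} then yields
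\begin{equation}\label{eq:Wsmall}
\EE W\leq48(b+1)L\kappa\,n^{-1/2}.
\end{equation}
If $0\in\cF$, take $f_0=0$, and \eqref{eq:approx} finishes the proof. Every concrete class in \cite{SGW} contains $0$, but the theorem there does not require it. In general, we choose $f_0$ close to $0$ and absorb its fluctuation into $\xi$.

\paragraph{Choice of $f_0$.}
Write $p_i=p_{U^\star}(i)$ and $q_i=q_{U^\star}(i)$. Since $\sum_iq_ie^{\lambda^\star(i)}=1$, the vector $\lambda^\star$ has a nonpositive entry and a nonnegative entry. Permuting these into position $i$ in \eqref{eq:epsilon} shows that the interval $[\min_{f\in\cF}f(i),\max_{f\in\cF}f(i)]$ meets $[-\varepsilon,\varepsilon]$. Let $f_0(i)$ be a point of the intersection. Then $\norm{f_0}\leq a\coloneqq\min\{\varepsilon,L\}$, and $\norm{f-f_0}\leq r$ for all $f\in\cF$.

The ranges of $f_0$ and $e^{f_0}$ lie in intervals of half-lengths $\varepsilon$ and $\sinh a\leq\varepsilon\cosh L$. Adding the variances of the independent outcomes gives
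\begin{equation}\label{eq:root}
\EE\abs{Z_\theta(f_0)}\leq\varepsilon\sqrt{1+\cosh^2L}\leq\varepsilon\Big(\cosh L+\frac12\Big)=\varepsilon\Big(\frac{b+1}2+\frac1{2b}\Big).
\end{equation}

\paragraph{Slack in the approximation error.}
Choose $f\in\cF$ with $\norm{f-\lambda^\star}\leq\varepsilon$. Then
\[
\sD-J(U^\star,f)=\sum_i\int_{\lambda^\star(i)}^{f(i)}(q_ie^s-p_i)\,ds .
\]
The $i$th integrand is convex and increasing, vanishes at $\lambda^\star(i)$, and lies in $[q_i/b-p_i,\,bq_i-p_i]$ for $\abs s\leq L$. The $i$th integral is thus at most $\frac\varepsilon2(bq_i-p_i)$ if $f(i)\geq\lambda^\star(i)$, and at most $\varepsilon(p_i-q_i/b)$ otherwise. Both bounds are nonnegative. Summing both over all $i$, and then moving $U^\star$ to $U_\theta$ as in Section~\ref{sec:mainproof}, we get
\begin{equation}\label{eq:slack}
\sD-J(U_\theta,f)\leq\varepsilon\Big(\frac{b+1}2-\frac1b\Big)+2\delta(b+L).
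\end{equation}
Finally, $\abs{\sD-\hat\sD}\leq\sD-J(U_\theta,f)+\abs{Z_\theta(f_0)}+W$. The right-hand sides of \eqref{eq:root} and \eqref{eq:slack} sum to at most $\xi$, so \eqref{eq:Wsmall} gives \eqref{eq:pubrisk}. \qed

\end{document}
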